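# Exact Convergence Orders of the Truncated ADMM Solver in Friction Coefficient Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mezzan, Ouakrim and Zafrar identify a friction coefficient by replacing the solution of a variational inequality with its $n$-th ADMM iterate. We ask what determines the accuracy of this iterate on a given problem. The answer is the smoothness of the exact friction force. For every penalty parameter, weighted sums of the ADMM errors are bounded above and below by a modulus of smoothness of that force. In particular, for $0<s<1$, the energy error is $O(n^{-s-1/2})$ if and only if the force belongs to $B^s_{2,\infty}$. In the plane, the energy error is $O(n^{-3/2}\sqrt{\log n})$ without any assumption on the stick set, whereas the general theory of ADMM gives the order $1/2$. For regular stick–slip transitions, the exact orders are $1$ for the multiplier, $3/2$ for the state and $2$ for its trace. A coefficient with finitely many parameters is then recovered with bias $O(n^{-2+\delta})$ for every $\delta>0$. All hypotheses are verified analytically for the benchmark of Mezzan, Ouakrim and Zafrar.

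## 1. Introduction

Friction thresholds are usually inferred from measured displacements, and each evaluation of the misfit requires the solution of a variational inequality of the second kind [2, 3]. Mezzan, Ouakrim and Zafrar [1] reduce this cost by stopping the alternating direction method of multipliers (ADMM) after $n$ steps. Their analysis addresses the limit $n\to\infty$ but gives no rate. It therefore leaves open which feature of the problem decides how many steps are needed.

ADMM is the Douglas–Rachford method [4] applied to the dual problem. The results of Davis and Yin [5] give an energy error $o(n^{-1/4})$ for every penalty. They give $o(n^{-1/2})$ for the best iterate, and for the last one if the penalty is small. Liu and Hu [6] enlarge the range of penalties and find the sharp worst-case bound for the objective. These results give no rate for the multiplier in $L^2$. The linear convergence theory [7] does not apply, because the dual Hessian is compact.

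In function space, Pörner and Wachsmuth [8] derive rates for a Bregman iteration with box constraints from source and active-set conditions. Papadopoulos and Hintermüller [9] prove sublinear convergence of an active-set method for a thin obstacle problem. On the inverse side, Burman, Knöller, Oksanen and Rupp [10] bound the finite element error in a finite-dimensional threshold for a smoothed friction law. We know of no earlier characterization of the rate of ADMM on an individual friction problem.

We prove one, in the form of the direct and inverse theorems of approximation theory [11]. Roughly, $n$ steps are as accurate as retaining the boundary frequencies up to $n$. The proof has three ingredients.

- **An energy identity for tangential derivatives.** The identity behind the Fejér monotonicity of ADMM holds for every symmetric bilinear form. We apply it to the Dirichlet form of the boundary.
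- **A product rule for the friction law.** It cancels the term in that identity which would grow linearly with $n$. It also controls the high frequencies in the inverse theorem.
- **Interpolation.** As in Nash's argument for the heat equation [12], smoothness of the iterates converts dissipation into decay.

We prove the regularity properties of the exact solution that we need, using classical ideas. $H^2$ regularity goes back to Brezis [13], and the squaring device in Section 5.1 to Lewy [14]. The duality argument in Section 5.2 is in the spirit of the finite element analysis of Christof and Haubner [15].

Section 2 states the problems, and Section 3 proves stable identifiability. Section 4 contains the main theorem. Section 5 computes the orders in the plane and treats the benchmark. Section 6 concludes, and Appendix A proves the product rule.

## 2. Forward and Inverse Problem Formulation

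Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a smooth bounded domain. We also allow the flat cylinder $(\mathbb R/2\mathbb Z)\times(0,1)$, with $N=2$. The friction boundary $\Gamma_f$ is a nonempty union of components of $\partial\Omega$, and $\Gamma_0=\partial\Omega\setminus\Gamma_f$. Set
$$V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_0\},\qquad a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+uv),\qquad \|v\|_V^2=a(v,v).$$
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Gamma_f)$. Function spaces are taken on $\Gamma_f$ unless stated otherwise, and a state and its trace carry the same name.

### 2.1. The Direct Problem

**Problem $(PV)$.** *Find $u=u_g\in V$ such that*
$$a(u,v-u)+\int_{\Gamma_f}g\,(|v|-|u|)\ge\int_\Omega f\,(v-u)\qquad\forall v\in V .$$

Here $f\in L^2(\Omega)$. For $v\in H^{1/2}$, let $\bar v\in V$ be its extension of least energy. Define $\Lambda$ and $b$ by $\langle\Lambda v,v'\rangle=a(\bar v,\bar v')$ and $\langle b,v\rangle=\int_\Omega f\bar v$. With the friction force $\lambda=\lambda_g=-\partial_\nu u$, Problem $(PV)$ is equivalent to
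$$\Lambda u+\lambda=b,\qquad |\lambda|\le g,\qquad \lambda u=g|u|. \tag{2.1}$$
We call the last two conditions the *friction law*. It is a monotone relation between $u$ and $\lambda$. Throughout, we assume
$$g\in H^2,\quad \min g>0,\qquad b\in H^1\ \text{ if }N=2,\qquad b\in W^{1,4}\ \text{ if }N=3. \tag{2.2}$$
The condition on $b$ holds whenever $f\in H^1(\Omega)$.

The Dirichlet-to-Neumann map $\Lambda$ is a positive definite, self-adjoint, classical pseudodifferential operator with principal symbol $|\xi|$ [16]. Hence $\|v\|_s:=\|\Lambda^sv\|$ is an equivalent norm on $H^s$. Moreover, $-\Delta_{\Gamma_f}=\Lambda^2+B$, where $B$ is symmetric and of order one.

Let $X_i$ be the tangential projections of the coordinate vector fields, and put
$$q(v,v')=\sum_i\langle X_iv,X_iv'\rangle=\langle v,(\Lambda^2+B)v'\rangle,\qquad q(v)=q(v,v).$$
This form extends to $H^{1/2}\times H^{3/2}$. Since $\|v\|_1^2\le\|v\|_{1/2}\|v\|_{3/2}$,
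$$q(\Lambda v,v)\ge\tfrac12\|v\|_{3/2}^2-C\|v\|_{1/2}^2. \tag{2.3}$$

Let $\sigma_j$ be the eigenvalues of $\Lambda$, and let $v_j$ denote the coefficients of $v$ in an orthonormal eigenbasis. Let $P_t$ be the projection onto the modes with $\sigma_j\le t$, and let $Q_t=\mathrm{Id}-P_t$. We measure the smoothness of the friction force by
$$M_t:=1+\sum_j\min(\sigma_j,t)^2\lambda_j^2=1+\|P_t\lambda\|_1^2+t^2\|Q_t\lambda\|^2,\qquad t\ge1 .$$
This quantity is nondecreasing in $t$, and
$$M_t\le1+2\|\ell\|_1^2+2t^2\|\lambda-\ell\|^2\qquad\forall\,\ell\in H^1. \tag{2.4}$$

### 2.2. The ADMM Iterates

Fix any $\rho>0$, and write $\pi_c$ for truncation to $[-c,c]$. Starting from $\phi^0=\lambda^0=0$, the iteration of [1] reads
$$(\Lambda+\rho)u^{n+1}=b+\rho\phi^n-\lambda^n,\qquad y^{n+1}=\lambda^n+\rho u^{n+1},$$
$$\lambda^{n+1}=\pi_g\,y^{n+1},\qquad \rho\phi^{n+1}=y^{n+1}-\lambda^{n+1}.$$
We set $y^0=0$. Each pair $(\phi^n,\lambda^n)$ satisfies the friction law. By induction, $y^n,\lambda^n,\phi^n\in H^1$ and $u^{n+1}\in H^2$. The states $u^n=u_g^n$ and $u$ solve the same equation in $\Omega$, so $\|u^n-u\|_V=\|u^n-u\|_{1/2}$.

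### 2.3. The Inverse Problem

Let $\mathcal G\subset H^2$ be a finite-dimensional space, and let $F\subset\mathcal G$ be a compact set of strictly positive functions. Suppose that $g^*\in F$ and that the data satisfy $\|u_d-u_{g^*}\|\le\eta$. Let $\varepsilon\ge0$.

**Problem $(IP)^n_\varepsilon$.** *Find a minimizer $g_n\in F$ of*
$$J^n_\varepsilon(g)=\tfrac12\|u_g^n-u_d\|^2+\tfrac\varepsilon2\|g\|^2 .$$

A minimizer exists because $g\mapsto u^n_g$ is continuous.

## 3. Stable Identifiability of the Friction Coefficient

Unlike the identifiability result of [1], the following one allows stick zones of positive measure.

**Proposition 1.** *Let $N=2$. Assume that no nonzero element of $\mathcal G$ vanishes identically on the slip set $I^*=\{u_{g^*}\ne0\}\subset\Gamma_f$. Then $\|g-g^*\|\le C\|u_g-u_{g^*}\|$ for all $g\in F$.*

*Proof.* By (2.1), $u_g$ is bounded in $H^1$ for $g\in F$, and
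$$\|u_g-u_{g'}\|_{1/2}^2\le\|g-g'\|\,\|u_g-u_{g'}\|. \tag{3.1}$$
Thus $g\mapsto u_g$ is continuous into $C(\Gamma_f)$.

Choose finitely many $\varphi_i\in C_c^\infty(I^*)$ such that $\sum_i|\langle\cdot,\varphi_i\rangle|$ is a norm on $\mathcal G$. The functions $\psi_i=\operatorname{sgn}(u_{g^*})\varphi_i$ are smooth. For $g$ near $g^*$, the states $u_g$ and $u_{g^*}$ have the same sign on their supports. Hence
$$\langle g-g^*,\varphi_i\rangle=\langle\lambda_g-\lambda_{g^*},\psi_i\rangle=-\langle u_g-u_{g^*},\Lambda\psi_i\rangle,$$
which proves the estimate near $g^*$.

If $u_g=u_{g^*}$, then $\lambda_g=\lambda_{g^*}$. It follows that $g=g^*$ on $I^*$, and so $g=g^*$. Compactness now gives the estimate on the rest of $F$. ∎

## 4. Energy Identities and Convergence Analysis

In this section, constants depend only on $\Omega$, $\Gamma_f$, $b$, $\rho$ and an upper bound for $\|g\|_2+1/\min g$. We write
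$$y=\lambda+\rho u,\qquad w^n=u^n-u,\qquad e^n=\lambda^n-\lambda,\qquad Z_n=\|y^n-y\|^2,\qquad \mu^n=b-\Lambda u^n .$$
Since $\lambda=\pi_gy$, we have $\|e^n\|^2\le Z_n$.

### 4.1. A Decreasing Energy

The iteration gives
$$d^n:=y^{n+1}-y^n=\mu^{n+1}-\lambda^n=\rho(u^{n+1}-\phi^n), \tag{4.1}$$
and therefore
$$e^n=-\Lambda w^{n+1}-d^n,\qquad \phi^n-u=w^{n+1}-d^n/\rho. \tag{4.2}$$
Let $\beta$ be any symmetric bilinear form, and write $\beta(v)=\beta(v,v)$. Expanding $\beta(\lambda^n+d^n,\rho\phi^n+d^n)$ yields
$$\beta(y^{n+1})+\beta(d^n)=\beta(y^n)+2\rho\big[\beta(\mu^{n+1},u^{n+1})-\beta(\lambda^n,\phi^n)\big]. \tag{4.3}$$
This uses only the linear relations (4.1) and $y^n=\lambda^n+\rho\phi^n$. It therefore also applies to the errors and to the increments of the iterates.

The next lemma follows the strategy of [5, Section 3.2], but places no restriction on $\rho$.

**Lemma 1.** *There is a sequence $E_n$ such that, for all $n\ge0$,*
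$$c\big(\|w^{n+1}\|_{1/2}^2+\|d^n\|^2\big)\le E_n\le C(Z_n-Z_{n+1}),\qquad \|d^{n+1}\|^2\le2\rho(E_n-E_{n+1}).$$
*The sequences $Z_n$, $E_n$ and $\|d^n\|$ are nonincreasing, and $\sum_{k\ge1}k\|d^{k-1}\|^2\le C$.*

*Proof.* Apply (4.3) with the $L^2$ product, first to the errors and then to the increments. Using monotonicity of the friction law in the second case, we get
$$Z_n-Z_{n+1}=\|d^n\|^2+2\rho\|w^{n+1}\|_{1/2}^2+2\rho\langle e^n,\phi^n-u\rangle, \tag{4.4}$$
$$\|d^n\|^2-\|d^{n+1}\|^2\ge2\rho\|u^{n+2}-u^{n+1}\|_{1/2}^2. \tag{4.5}$$
The friction law also gives $\langle e^n,\phi^n\rangle\ge0$ and $-\langle e^n,u\rangle\ge0$. Define
$$G_n=\tfrac12\|e^n\|_{-1/2}^2-\langle e^n,u\rangle,\qquad E_n=G_n+L\|d^n\|^2 .$$
For any fixed $L\ge1$, the two bounds on $E_n$ follow from (4.2) and (4.4).

By convexity and (4.2),
$$G_{n+1}-G_n\le\langle\Lambda^{-1}e^{n+1}-u,\lambda^{n+1}-\lambda^n\rangle=-\langle\phi^{n+1}+(\rho^{-1}+\Lambda^{-1})d^{n+1},\lambda^{n+1}-\lambda^n\rangle .$$
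Here $\langle\phi^{n+1},\lambda^{n+1}-\lambda^n\rangle\ge0$ and $\lambda^{n+1}-\lambda^n=d^{n+1}-\rho(u^{n+2}-u^{n+1})$. Young's inequality gives
$$G_{n+1}-G_n\le-\tfrac1{2\rho}\|d^{n+1}\|^2+C\|u^{n+2}-u^{n+1}\|^2 .$$
For $L$ large, (4.5) absorbs the last term, which proves the decrease of $E_n$. Finally, $\sum_{k\ge1}k\|d^k\|^2\le2\rho\sum_{k\ge0}E_k\le CZ_0\le C$. ∎

In particular, $u^n\to u$ in $H^{1/2}$. By (4.2), $u^n$ is bounded in $H^1$ and $\phi^n$ is bounded in $L^2$.

### 4.2. Regularity of the Limit

On $\{\pm\phi^n>0\}$ we have $\nabla\lambda^n=\pm\nabla g$ almost everywhere. On $\{\phi^n=0\}$ we have $\nabla\phi^n=0$ almost everywhere. Thus $q(\lambda^n,\phi^n)=q(g,|\phi^n|)$, and (4.3) with $\beta=q$ gives
$$q(y^n)\le2\rho\sum_{k=1}^n\big[q(\mu^k,u^k)-q(g,|\phi^{k-1}|)\big]. \tag{4.6}$$
Note that $|q(g,v)|\le C\|v\|$, because $g\in H^2$.

**Lemma 2.** *The exact solution has the following properties.*

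1. *$\|u\|_{3/2}+\|\lambda\|_{1/2}\le C$ and $q(\lambda,u)=q(g,|u|)$.*
2. *$t\|Q_t\lambda\|_{1/2}^2\le CM_t$ for all $t\ge1$.*
3. *$\|\lambda\|_s\le C$ for some constant $s>1/2$.*

*Proof.* (1) By (2.3), the $k$-th term in (4.6) is at most $C-\frac12\|u^k\|_{3/2}^2$. Since $q(y^n)\ge0$, we obtain $\liminf_k\|u^k\|_{3/2}\le C$. This bounds $u$ in $H^{3/2}$ and $\lambda=b-\Lambda u$ in $H^{1/2}$. The identity follows from Lemma A(ii) with $X=X_i$ and $v=X_iu$, after summation over $i$.

(2) We first show that $v=Xu$ is bounded for $X=\pm X_i$. We have
$$\Lambda v+X\lambda=Xb+[\Lambda,X]u,$$
and the commutator has order one. For $k\ge0$, test this equation with $\varphi=(v-k)^+$, which vanishes almost everywhere on $\{u=0\}$. We have $\langle\Lambda v,\varphi\rangle=a(\bar v,(\bar v-k)^+)\ge\|\varphi\|_{1/2}^2$. Lemma A(ii) therefore gives
$$\|\varphi\|_{1/2}^2\le\langle\Psi,\varphi\rangle,\qquad\Psi=|Xb|+|Xg|+|[\Lambda,X]u| .$$
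Take $(p,m)=(2,6)$ if $N=2$, and $(p,m)=(4,4)$ if $N=3$. Then $\|\Psi\|_{L^p}\le C$ and $H^{1/2}\subset L^m$. Hölder's inequality yields
$$|\{v>l\}|\le C(l-k)^{-m}\,|\{v>k\}|^2\qquad(l>k\ge0).$$
By Stampacchia's iteration lemma [17, Chapter II, Lemma B.1], such an inequality forces $v\le C$.

We may now apply Lemma A(i) with $v=X_iu$, $\ell=P_t\lambda$ and $\xi=X_iP_tu$. Since $\Lambda u=b-\lambda$ and $b\in H^1$,
$$\|P_t\lambda\|_1+\|P_tu\|_2+t\|Q_t\lambda\|+t\|Q_tu\|_1\le CM_t^{1/2}.$$
Summing over $i$ and using (1), we obtain
$$|q(\lambda,u)-q(P_t\lambda,P_tu)|\le CM_t/t .$$
The difference on the left equals
$$-\|Q_t\lambda\|_{1/2}^2+\langle Q_t\lambda,\Lambda b+Bu\rangle+\langle P_t\lambda,BQ_tu\rangle .$$
The last two terms are $O(M_t^{1/2}/t)$, which proves (2).

(3) Put $\Phi(t)=\int_t^\infty M_\tau\tau^{-2}\,d\tau$. Termwise integration and (2) give
$$M_t/t\le\Phi(t)\le M_t/t+2\|Q_t\lambda\|_{1/2}^2\le CM_t/t=-Ct\,\Phi'(t).$$
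Hence $\Phi(t)\le Ct^{-1/C}$, and so $\|Q_t\lambda\|^2\le Ct^{-1-1/C}$. ∎

### 4.3. Direct and Inverse Estimates

We can now prove the main result. The notation $\asymp$ means two-sided bounds with constants independent of $n$.

**Theorem 1.** *Assume (2.2). For every $\rho>0$ and all $n\ge1$,*
$$1+\sum_{k=1}^nk\,\|\lambda^k-\lambda\|^2\ \asymp\ 1+\sum_{k=1}^nk^2\,\|u^k-u\|_V^2\ \asymp\ M_n . \tag{4.7}$$
*Moreover, the last iterate satisfies*
$$n\|\lambda^n-\lambda\|+n^{3/2}\|u^n-u\|_V+n^2\|u^{n+1}-\phi^n\|\le CM_n^{1/2}. \tag{4.8}$$

*Proof.* Set
$$S_n=\sum_{k=1}^nk^2E_{k-1},\qquad T_n=\sum_{k=1}^nkZ_{k-1},\qquad U_n=\sum_{k=1}^nk^2\|w^k\|_{1/2}^2,\qquad Y_n=\sum_{k=1}^n\|w^k\|_{3/2}^2 .$$
These sums are finite by Lemma 2(1).

*Step 1: interpolation.* Lemma 1 and summation by parts give $U_n\le CS_n\le CT_n$. By (4.2),
$$y^{k-1}-y=(\rho-\Lambda)w^k-2d^{k-1}.$$
Using $\sum_k k\|d^{k-1}\|^2\le C$, we obtain
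$$T_n\le C+C\sum_{k=1}^nk\|w^k\|_1^2\le C+C(U_nY_n)^{1/2}. \tag{4.9}$$
Consequently,
$$S_n+T_n+U_n\le C(1+Y_n). \tag{4.10}$$

*Step 2: the tangential energy.* Insert $\mu^k=\lambda-\Lambda w^k$ and $u^k=u+w^k$ in (4.6). By Lemma 2(1), the $k$-th term becomes
$$-q(\Lambda w^k,w^k)+q(\lambda,w^k)-q(\Lambda w^k,u)+q(g,|u|-|\phi^{k-1}|).$$
The last summand is at most $C\|\phi^{k-1}-u\|\le CE_{k-1}^{1/2}$. With $h=\lambda-\Lambda u=2\lambda-b$, the two middle summands add up to
$$\langle h,\Lambda^2w^k\rangle+\langle B\lambda,w^k\rangle-\langle\Lambda w^k,Bu\rangle .$$
By Lemma 2(1), the terms containing $B$ are $O(\|w^k\|_{1/2})$. We use (2.3), the boundedness of $\|w^k\|_{1/2}$, and the inequality $\sum_{k\le n}E_{k-1}^{1/2}\le CS_n^{1/2}$. This gives
$$q(y^n)+\rho Y_n\le2\rho\sum_{k=1}^n\langle h,\Lambda^2w^k\rangle+CS_n^{1/2}.$$

Let $K\ge1$ be a free parameter. The Cauchy–Schwarz inequality with weights $\sigma_j^3+K^2k^2\sigma_j$ gives
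$$\sum_{k=1}^n\langle h,\Lambda^2w^k\rangle\le(Y_n+K^2U_n)^{1/2}\Big(\sum_jh_j^2\sum_{k=1}^n\frac{\sigma_j^3}{\sigma_j^2+K^2k^2}\Big)^{1/2}.$$
The inner sum is at most
$$\min\Big(n\sigma_j,\frac{\pi\sigma_j^2}{2K}\Big)\le\frac2K\,\sigma_j\min(\sigma_j,Kn).$$
By Lemma 2(2) and $b\in H^1$, we have $\sum_j\sigma_j\min(\sigma_j,t)h_j^2\le CM_t$. Therefore, with $C$ independent of $K$,
$$q(y^n)+\rho Y_n\le C\Big(\frac{M_{Kn}}K\Big)^{1/2}(Y_n+K^2U_n)^{1/2}+CS_n^{1/2}. \tag{4.11}$$

*Step 3: upper bounds.* Take $K=1$. Then (4.10) and (4.11) give $Y_n\le CM_n^{1/2}(1+Y_n)^{1/2}$. Hence
$$Y_n+S_n+T_n+U_n\le CM_n, \tag{4.12}$$
which contains the upper bounds in (4.7).

By monotonicity, $n^2Z_n\le2T_n$ and $n^3E_{n-1}\le3S_n$. With $m=\lfloor n/2\rfloor$, Lemma 1 also gives
$$(n-m)\|d^n\|^2\le2\rho E_m\le CM_n/n^3 .$$
These three estimates prove (4.8).

*Step 4: lower bounds.* Young's inequality in (4.11) gives
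$$q(y^n)\le CM_{Kn}/K+CK^2(1+T_n).$$
Since $\lambda^n=\pi_gy^n$, we have $\|\lambda^n\|_1^2\le C(1+q(y^n))$. Now use (2.4) with $\ell=\lambda^n$ and $t=Kn$, together with $n^2\|e^n\|^2\le2T_n$. This yields
$$M_{Kn}\le CM_{Kn}/K+CK^2(1+T_n).$$
Fixing $K\ge2C$, we conclude that $M_n\le M_{Kn}\le C(1+T_n)$.

By (4.9) and (4.12), it follows that $M_n\le C+C(U_nM_n)^{1/2}$, and so $M_n\le C(1+U_n)$. Inserting $\|w^k\|_1\le\|e^{k-1}\|+\|d^{k-1}\|$ in the first inequality of (4.9) gives instead $M_n\le C(1+\sum_{k\le n}k\|e^k\|^2)$. ∎

For $0<s<1$, the condition $\lambda\in B^s_{2,\infty}$ means $\|Q_t\lambda\|=O(t^{-s})$, which is equivalent to $M_t=O(t^{2-2s})$. Likewise, $\lambda\in H^1$ means that $M_t$ is bounded. Theorem 1 and Lemma 2(3) thus have the following consequence.

**Corollary 1.** *For $0<s<1$,*
$$\lambda\in B^s_{2,\infty}\iff\|\lambda^n-\lambda\|=O(n^{-s})\iff\|u^n-u\|_V=O(n^{-s-1/2}).$$
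*These conditions do not depend on $\rho$, and they always hold for some $s>1/2$. Furthermore, $\sum_nn^2\|u^n-u\|_V^2<\infty$ if and only if $\lambda\in H^1$.*

## 5. Exact Orders in the Plane and the Benchmark Problem

From now on, $N=2$. By Lemma 2(3), $\lambda$ is continuous, so the compact sets $\Sigma_\pm=\{\lambda=\pm g\}$ are disjoint. We assume that
$$b\in H^2\ \text{ in a neighbourhood of }\Sigma_+\cup\Sigma_-. \tag{5.1}$$
This holds for smooth $f$. Constants may now depend on the solution.

Call $x_0\in\Gamma_f$ a *regular transition* if $|u|\asymp r^{3/2}$ on one side of $x_0$ and $g-|\lambda|\asymp r^{1/2}$ on the other, as the distance $r$ to $x_0$ tends to zero. Call $g$ *nondegenerate* if the set $\{u=0,\ |\lambda|=g\}$ is finite, nonempty and consists of regular transitions.

### 5.1. The Multiplier and the State

**Theorem 2.** *Under (2.2) and (5.1), $M_n\le C\log n$ for $n\ge2$. Hence*
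$$\|\lambda^n-\lambda\|\le Cn^{-1}\sqrt{\log n},\qquad\|u^n-u\|_V\le Cn^{-3/2}\sqrt{\log n}.$$
*If there is a regular transition, then $M_n\asymp\log n$. In that case, each of the sequences $n\|\lambda^n-\lambda\|$ and $n^{3/2}\|u^n-u\|_V$ has a positive limit superior and a finite limit inferior.*

*Proof.* Parametrize each component of $\Gamma_f$ by arclength. Let $\mathcal H$ be the periodic Hilbert transform, and let $|D|v=\mathcal Hv'$. Then $\Lambda=|D|+R$, with $R$ of order $-1$. Indeed, for the Laplacian the difference is smoothing [18], and the zeroth-order term of the equation first enters the symbol at order $-1$.

*Upper bound.* Choose smooth cutoffs $0\le\chi_\pm\le1$, equal to $1$ near $\Sigma_\pm$, with disjoint supports contained in the neighbourhood from (5.1). Then $u^\pm=\pm\chi_\pm u$. Put
$$m_\pm=\chi_\pm(g\mp\lambda)\ge0,\qquad v=(u^+)',\qquad\gamma=\mathcal Hv-m_+ .$$
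The friction law gives $vm_+=0$. By (2.1),
$$\gamma=(1-\chi_+)|D|u^++\chi_+\big(b-g-Ru+|D|u^-\big).$$
This function belongs to $H^2$, because $|D|u^\pm$ is smooth outside $\Sigma_\pm$.

The function $v+i\mathcal Hv$ has only positive frequencies, and so does its square. Therefore
$$v^2-(\mathcal Hv)^2=-2\mathcal H(v\,\mathcal Hv)=-2\mathcal H(\gamma v),$$
and consequently
$$W:=v^2-m_+^2=2[\gamma,\mathcal H]v-\gamma^2 .$$
The $k$-th Fourier coefficient of the commutator is bounded by
$$2\sum_{l:\,|k-l|\ge|k|}|\hat\gamma(k-l)|\,|\hat v(l)| .$$
By Lemma 2(3), $\hat v\in\ell^1$. Young's convolution inequality then shows that $W\in H^2$.

Since $vm_+=0$, we have $m_+=\sqrt{W^-}$. The function $\ell=\sqrt{W^-+n^{-2}}$ satisfies $|\ell-m_+|\le1/n$ and
$$4\|\ell'\|^2\le\int\frac{(W')^2}{|W|+n^{-2}}=-\int W''\operatorname{sgn}(W)\log(1+n^2|W|)\le C\log n .$$
The same argument applies to $m_-$. Finally,
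$$\lambda=m_--m_++(\chi_+-\chi_-)g+(1-\chi_+-\chi_-)(b-\Lambda u),$$
and the last two terms lie in $H^1$. Thus (2.4) gives $M_n\le C\log n$.

*Lower bound.* Choose the coordinate $x$ so that $m=g-|\lambda|$ vanishes on $(-r_0,0)$ and satisfies $m\ge c\sqrt x$ on $(0,r_0)$. For $\ell=g-|P_n\lambda|$ we have
$$\|\ell'\|^2+n^2\|\ell-m\|^2\le CM_n .$$
For $n>1/r_0$, the trace inequality on $(-1/n,0)$ gives $\ell(0)^2\le CM_n/n$. By Hardy's inequality,
$$c^2\log(nr_0)\le\int_{1/n}^{r_0}\frac{m^2}{x^2}\le3\int_0^{r_0}\frac{(\ell-\ell(0))^2}{x^2}+3n\,\ell(0)^2+3n^2\|\ell-m\|^2\le CM_n .$$
The statements about the iterates follow from Theorem 1. ∎

### 5.2. The Boundary Trace

The misfit involves only the $L^2$ norm of the trace, which gains a further half order.

**Theorem 3.** *Let $g^*$ be nondegenerate and satisfy (2.2) and (5.1). For every $\delta>0$ there are a constant $C_\delta$ and an $H^2$ neighbourhood of $g^*$ on which*
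$$\|u^n_g-u_g\|\le C_\delta\,n^{-2+\delta}.$$
*The order is sharp: $\limsup_n n^2\|u^n_{g^*}-u_{g^*}\|>0$.*

*Proof.* First take $g=g^*$. Let $I=\{u\ne0\}$ and $A=\{|\lambda|<g\}$. Let $r$ be the distance to the set of transitions, capped at $1$. Then $|u|\ge cr^{3/2}$ on $I$ and $g-|\lambda|\ge cr^{1/2}$ on $A$.

Write $w=w^{n+1}$, $e=e^n$ and $d=d^n$. In this proof, $\lesssim$ hides constants and powers of $\log n$. By (4.2), (4.8) and Theorem 2,
$$\|e\|+\|w\|_1\lesssim n^{-1},\qquad\|w\|_{1/2}\lesssim n^{-3/2},\qquad\|d\|\lesssim n^{-2}.$$
Splitting the Fourier series of $w$ at frequency $n$ gives $\|w\|_{L^\infty}\lesssim n^{-3/2}$.

*The stick set.* On $A_n=A\cap\{\phi^n\ne0\}$ we have $|\lambda^n|=g$, hence $e^2\ge cr$. Separating the points with $r\le1/n$, we find
$$|A_n|\le C/n+Cn\|e\|^2\lesssim n^{-1}.$$
On $A\setminus A_n$ we have $w=d/\rho$. Thus $\|1_Aw\|\lesssim n^{-2}$.

Let $0<\theta<1/4$. Multiplication by $1_A$ is bounded on $H^{1/4}$, so interpolation gives
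$$\|1_Aw\|_\theta\lesssim n^{-2+8\theta}. \tag{5.2}$$

*The slip set.* On $I_n=I\cap\{e\ne0\}$ we have $\phi^nu\le0$. Hence
$$cr^{3/2}\le|u|\le|\phi^n-u|\le|w|+|d|/\rho .$$
At almost every point of $I_n$, therefore, either $r\lesssim n^{-1}$ or $r\le n^2r^3\le Cn^2d^2$. It follows that
$$\int_{I_n}r\lesssim n^{-2}. \tag{5.3}$$

*Duality.* We use the classical regularity theorem for the mixed Dirichlet–Neumann problem [19]. For $1/2\le s<1$, it states that $p\mapsto(\Lambda p)|_I$ is an isomorphism from $\{p\in H^s:p=0\text{ on }A\}$ onto $H^{s-1}(I)$.

Take $s=1-\theta$, and solve $\Lambda p=w$ on $I$. Then $\|p\|_{1-\theta}\le C\|w\|$, and Sobolev embedding gives $|p|\le C\|w\|r^{1/2-\theta}$. Since $C_c^\infty(I)$ is dense in $H^\theta(I)$,
$$\|1_Iw\|^2=\langle\Lambda p,1_Iw\rangle=-\langle p,e+d\rangle-\langle\Lambda p,1_Aw\rangle .$$
By Hölder's inequality and (5.3),
$$|\langle p,e\rangle|\le C\|w\|\,\|e\|\Big(\int_{I_n}r\Big)^{1/2-\theta}\lesssim n^{-2+2\theta}\|w\| .$$
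Together with (5.2) and the bound on $d$, this gives $\|w\|^2\lesssim n^{-4}+n^{-2+8\theta}\|w\|$. Choosing $8\theta<\delta$ proves the estimate at $g^*$.

*Uniformity.* Let $g\to g^*$ in $H^2$. By (3.1) and Lemma 2(3), the functions $\lambda_g$, $u_g$ and $u_g'$ converge uniformly. The same cutoffs $\chi_\pm$ therefore serve for all nearby $g$, and the upper bound in Theorem 2 is uniform. The functions $W_g$ from its proof are bounded in $H^2$, so they converge in $C^1$.

Consider a transition of $g^*$, say in $\Sigma_+$. It is a simple zero of $W_{g^*}$, because $W_{g^*}\le-cr$ on the stick side. On a fixed arc around it, $W_g$ thus has a single zero and $|W_g'|\asymp1$. On the two sides of this zero we have, respectively, $g-\lambda_g=\sqrt{-W_g}$ and $|u_g'|=\sqrt{W_g}$. Away from these arcs, the strict inequalities $|u|>0$ and $|\lambda|<g$ persist. Hence $g$ is nondegenerate, with uniform constants.

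The slip sets are images of one another under diffeomorphisms tending to the identity in $C^\infty$. Conjugation by such a map changes $\Lambda:H^s\to H^{s-1}$ by an operator of small norm. The constant in the mixed problem is therefore uniform as well.

*Sharpness.* For large $n$, Theorems 1 and 2 give
$$c\log n\le\sum_{k\le n}k^2\|w^k\|_{1/2}^2\le\Big(\sum_{k\le n}k^3\|w^k\|^2\Big)^{1/2}\Big(\sum_{k\le n}k\|w^k\|_1^2\Big)^{1/2}.$$
The last sum is $O(\log n)$ by (4.2), (4.7) and Lemma 1. Thus $\sum_{k\le n}k^3\|w^k\|^2\ge c\log n$, which excludes $\|w^n\|=o(n^{-2})$. ∎

### 5.3. The Identified Coefficient

**Corollary 2.** *Under the hypotheses of Proposition 1 and Theorem 3, every solution of $(IP)^n_\varepsilon$ satisfies*
$$\|g_n-g^*\|\le C_\delta\big(n^{-2+\delta}+\eta+\varepsilon\big)\qquad\text{for every }\delta>0 .$$

*Proof.* Put $\tau_n(g)=\|u^n_g-u_g\|$. The inequality $J^n_\varepsilon(g_n)\le J^n_\varepsilon(g^*)$ gives
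$$\|u^n_{g_n}-u_d\|^2\le(\tau_n(g^*)+\eta)^2+C\varepsilon\|g_n-g^*\| .$$
Proposition 1 and Young's inequality yield
$$\|g_n-g^*\|\le C\big(\tau_n(g_n)+\tau_n(g^*)+\eta+\varepsilon\big).$$
By Lemma 1, $\tau_n\to0$ uniformly on $F$. For $n$ large and $\eta+\varepsilon$ small, $g_n$ therefore lies in the neighbourhood of Theorem 3, and the claim follows. In the remaining cases it holds because $F$ is bounded. ∎

With $\varepsilon\le\eta$, the accuracy $O(\eta)$ is thus reached after $O(\eta^{-1/2-\delta})$ steps, for any $\delta>0$. The general rate $n^{-1/2}$ would ask for about $\eta^{-2}$ steps.

### 5.4. The Benchmark Problem

The experiment in [1] uses the unit square, with $u=0$ on the vertical sides and friction on the horizontal sides. The load is $f=10\operatorname{sgn}\sin(2\pi x_1)$. The admissible coefficients are the constants in $[0.01,5]$, and $g^*=1.5$. Odd reflection in $x_1$ identifies this problem, and its ADMM iterates, with those on the cylinder.

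**Proposition 2.** *The benchmark satisfies (2.2) and (5.1), and $g^*=1.5$ is nondegenerate. Hence Theorems 1–3 and Corollary 2 apply to it.*

*Proof.* With $\omega_j=(1+4\pi^2j^2)^{1/2}$, separation of variables gives
$$b(x_1)=\sum_{j\ge1\text{ odd}}\frac{40\tanh(\omega_j/2)}{\pi j\,\omega_j}\,\sin(2\pi jx_1).$$
Thus $b\in H^1$. By local elliptic regularity, $b$ is smooth away from $\frac12\mathbb Z$. At these points the continuous function $\lambda$ vanishes by oddness, so (5.1) holds.

At $x_1=1/4$ the series alternates with decreasing terms. Hence $b(1/4)>1.99-0.23>g^*$. If $u$ vanished on $\Gamma_f$, we would have $\lambda=b$, which is impossible. So slip occurs, and the hypothesis of Proposition 1 holds.

By symmetry, it suffices to study $0\le x_1\le1/4$ on the side $x_2=0$. Testing with $u^-$ shows that $u\ge0$ in $(0,\frac12)\times(0,1)$. For $0<t<1/4$, compare $u$ with $\tilde u(x)=u(2t-x_1,x_2)$ on $(0,t)\times(0,1)$. The two functions satisfy the same equation and friction law, and $u\le\tilde u$ on the vertical sides. Testing with $(u-\tilde u)^+$ gives $u\le\tilde u$.

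Hence $z=\partial_1u\ge0$ in $(0,\frac14)\times(0,1)$. Since $-\Delta z+z=0$ and $z\not\equiv0$ there, we have $z>0$. The slip set in $[0,\frac14]$ is therefore an interval $(x_0,\frac14]$, and $x_0>0$ because $\lambda(0)=0$.

On $(0,x_0)$ we have $z=0$, so Hopf's lemma gives $\lambda'=\partial_2z>0$. Thus $0\le\lambda<g^*$ on $[0,x_0)$. On $(x_0,\frac14)$ we have $\partial_2z=0$.

By Lemma 2(1), $z\in H^1(\Omega)$. In polar coordinates around $(x_0,0)$, it therefore has the expansion
$$z=\sum_{l\ge0}c_l\,\mathrm I_{l+1/2}(r)\cos\big((l+\tfrac12)\vartheta\big),\qquad0<\vartheta<\pi,$$
where $\mathrm I_\nu$ is the modified Bessel function. Positivity of $z$ and of $\cos(\vartheta/2)$ forces $c_0>0$. It follows that $u'\asymp r^{1/2}$ on the right of $x_0$ and $\lambda'\asymp r^{-1/2}$ on the left. Integration shows that $x_0$ is a regular transition. ∎

## 6. Conclusion

The convergence rate of the ADMM friction solver is characterized by the smoothness of the exact friction force. At regular stick–slip transitions in the plane, the square-root singularity of that force fixes the orders $1$, $3/2$ and $2$ for the multiplier, the state and the trace. In particular, on the continuous benchmark of [1], ADMM is much faster than its worst-case theory predicts, yet it does not converge linearly for any fixed penalty.

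The estimates concern the undiscretized iteration, so they need not describe the late iterations on a fixed mesh. We have not determined how the constants depend on $\rho$, whether the factor $\sqrt{\log n}$ is needed, or the exact growth of $M_n$ in three dimensions. Corollary 2 is an upper bound only, since the leading trace error could cancel in the parameter fit.

## Appendix A. A Product Rule for the Friction Law

The friction law confines the pair $(\lambda,Xu)$ to a one-dimensional set. The following lemma is a quantitative form of the familiar fact that a map into such a set has zero Jacobian.

**Lemma A.** *Let $(u,\lambda)$ satisfy the friction law, with $g$ as in (2.2). Let $X$ be a smooth tangential vector field, and let $v\in L^2$ vanish almost everywhere on $\{u=0\}$. Put $\mathcal I(v)=\int_{\Gamma_f}\operatorname{sgn}(u)\,v\,Xg$.*

*(i) If $|v|\le\kappa$, then for all $\ell,\xi\in H^1$,*
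$$|\langle X\ell,\xi\rangle-\mathcal I(v)|\le C_\kappa\big(1+\|\ell\|_1+\|\xi\|_1\big)\big(\|\ell-\lambda\|+\|\xi-v\|\big).$$

*(ii) If $\lambda,v\in H^{1/2}$, then $\langle X\lambda,v\rangle=\mathcal I(v)$.*

*Proof.* (i) Define pointwise
$$\zeta=(1+|\pi_\kappa\xi|)\,\pi_g\ell,\qquad\tilde\ell=\pi_g\zeta,\qquad\tilde\xi=\pi_{(|\zeta|/g-1)^+}\,\xi .$$
For $g$ in a compact subset of $(0,\infty)$, the map $(g,\ell,\xi)\mapsto(\tilde\ell,\tilde\xi)$ is bounded and Lipschitz. It sends $(g,\lambda,v)$ to $(\lambda,v)$, because almost everywhere either $v=0$ or $|\lambda|=g$. Writing $\Theta=\|\ell-\lambda\|+\|\xi-v\|$, we obtain
$$\|\tilde\ell\|_1+\|\tilde\xi\|_1\le C_\kappa(1+\|\ell\|_1+\|\xi\|_1),\qquad\|\tilde\ell-\lambda\|+\|\tilde\xi-v\|\le C_\kappa\Theta .$$

Where $\tilde\xi\ne0$ we have $\tilde\ell=\pm g$. Hence
$$\langle X\tilde\ell,\tilde\xi\rangle=\int(\tilde\ell/g)\,\tilde\xi\,Xg .$$
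This differs from $\mathcal I(v)=\int(\lambda/g)\,v\,Xg$ by at most $C_\kappa\Theta$. The claim now follows from
$$\langle X\ell,\xi\rangle-\langle X\tilde\ell,\tilde\xi\rangle=\langle X\ell,\xi-\tilde\xi\rangle+\langle\ell-\tilde\ell,X^*\tilde\xi\rangle .$$

(ii) If $v$ is bounded, apply (i) with $\ell=P_t\lambda$ and $\xi=P_tv$, and let $t\to\infty$. The two factors on the right are $O(t^{1/2})$ and $o(t^{-1/2})$, which proves the identity. In general, apply it to $\pi_\kappa v$, which converges weakly to $v$ in $H^{1/2}$ as $\kappa\to\infty$. ∎
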